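\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newcommand{\trp}{{\mathsf T}}
\newcommand{\thb}{\overline{\theta}}
\newcommand{\gab}{\overline{\gamma}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{{\rm E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{Exact polynomial error rates of the $p$-step-ahead algorithm\\ without saturated identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p$-step-ahead algorithm for adaptive D-optimal design is examined in smooth nonlinear regression models with normal errors, without assuming saturated identifiability. A wrong parameter point may then fit the true mean response exactly on its own optimal design. Under nondegeneracy conditions the least squares estimator is shown to leave all such `traps' almost surely, and to be strongly consistent and asymptotically normal. The escape is slow. For a trap which is confounded with the true point only, the probability of being trapped after $n$ observations is $n^{-\gamma+o(1)}$. The exponent $\gamma$ is obtained from a matrix Riccati equation, and it depends neither on the error variance nor on the size of the initial design. If the optimal design identifies the true point, the normalized moments of the estimator converge for orders below $2\gamma$ and diverge for orders above. In particular, the mean squared error is $n^{-\gamma+o(1)}$ when $\gamma<1$. A quadratic model with $p$ parameters has $\gamma=p/16$. No estimator computed from the same data has a better worst-case exponent. In some models, no choice of the estimators driving the algorithm is efficient in mean square at all parameter points.
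\end{abstract}

\section{Introduction}
Choosing the next observations optimally for the current parameter estimate is a standard way of designing a nonlinear experiment, see Box and Hunter \cite{BH} and Ford and Silvey \cite{FS}. The consistency theorems of Lai and Wei \cite{LW} and Lai \cite{Lai} apply once the design is known to accumulate information fast enough. For specific D-optimal schemes, consistency and asymptotic normality were obtained by Pronzato \cite{Pr} on finite experimental regions, and by Freise, Gaffke and Schwabe \cite{FGS1,FGS2} on compact regions. Li and Zhao \cite{LZ} treated further criteria on finite regions. In \cite{FGS3}, Freise, Gaffke and Schwabe introduced the $p$-step-ahead algorithm, which adds at each stage the best saturated design at the current estimate. For $p=1$ it is the adaptive Wynn algorithm of \cite{Pr,FGS1,FGS2}.

Outside the class of generalized linear models, the consistency results of \cite{Pr,FGS2,FGS3} rest on ``saturated identifiability'' (SI): the mean responses at any $p$ distinct points determine the parameter. This is a strong requirement. It typically fails for the location of a peak. For $p\ge2$ and a parameter space with interior points it cannot hold on a region containing a disc, by the exchange argument of Mairhuber and Curtis \cite{Cu}. Even a locally optimal design need not identify the parameter, as stressed by P\'azman and Pronzato \cite{PP}. Without (SI) there may be a wrong parameter point whose optimal design does not distinguish it from the true one. We call such a point a trap. In adaptive control and in economics, points of this kind are a known cause of incomplete learning, see Borkar and Varaiya \cite{BV}, Lai and Robbins \cite{LR82}, Keskin and Zeevi \cite{KZ}, and Kaji, Kandori and Yamamoto \cite{KKY}.

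This paper determines what traps do to the $p$-step-ahead algorithm. Near a trap the design points keep fluctuating, and, as in the stochastic approximation schemes of Lai and Robbins \cite{LR79}, the fluctuations carry information of order $\log n$. This is the order at which the criterion of \cite{LW} just fails. We show that it suffices for the conclusions of \cite{FGS3} to hold. Our main result, Theorem \ref{th-exact}, gives the exact exponent $\gamma$ in the polynomial tail of the escape time, and with it the exact exponent of the risk. It shows that consistency, asymptotic normality and asymptotic D-optimality can all hold while the mean squared error decreases like $n^{-1/16}$, in a model where a fixed design attains $n^{-1}$.

The exponent is the information of Chernoff \cite{Ch}, per unit of logarithmic time, between two Ornstein--Uhlenbeck processes. For $p=1$ the underlying rate function is familiar from large deviations of drift estimators, see Florens-Landais and Pham \cite{FP} and Bercu, Coutin and Savy \cite{BCS}. The work lies in passing from that linear picture to the global least squares estimator, which may jump between distant minima and thereby change the design.

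Section 2 contains the conditions and two examples, and Section 3 the algorithm. Section 4 defines the exponent and collects auxiliary results. The theorems on least squares are stated in Section 5, and those on other estimators in Section 6. Calculations for the examples are in parts A.1 and A.2 of the appendix, and all proofs are in parts A.3 and A.4.

\section{General framework}
Let $\mu(x,\theta)$, $x\in{\cal X}$, $\theta\in\Theta$, be a real-valued mean response. The Euclidean and the Frobenius norm are both written $\Vert\cdot\Vert$, and $I$ is the $p\times p$ identity matrix. Two basic conditions are always in force.
\begin{itemize}
\item[(b1)] The sets ${\cal X}\subseteq\RR^d$ and $\Theta\subseteq\RR^p$ are compact.
\item[(b2)] The function $\mu$ is twice continuously differentiable on an open set containing ${\cal X}\times\Theta$. For every $\theta\in\Theta$ the gradients $f_\theta(x)=\nabla_\theta\mu(x,\theta)$, $x\in{\cal X}$, span $\RR^p$.
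\end{itemize}
We fix a Borel map $z=(z_1,\ldots,z_p):\Theta\to{\cal X}^p$ such that $z(t)$ maximizes $(\det[f_t(x_1),\ldots,f_t(x_p)])^2$ over ${\cal X}^p$. For $t,\theta\in\Theta$ put
\[
m(t,\theta)=\bigl(\mu(z_1(t),\theta),\ldots,\mu(z_p(t),\theta)\bigr)^\trp,\qquad
F(t,\theta)=\frac{\partial}{\partial\theta^\trp}\,m(t,\theta).
\]
Thus $m(t,\theta)$ is the mean of a batch designed for $t$ when the parameter is $\theta$. By (b2) the matrix $F(t,t)$ is nonsingular. The uniform design on $z(t)$ has information matrix $M(t)=p^{-1}F^\trp(t,t)F(t,t)$ at $t$.

The set of {\em aliases} of a point $\tau\in\Theta$ is
\[
\Phi(\tau)=\{\phi\in\Theta:\ m(\tau,\phi)=m(\tau,\tau)\}.
\]
Let $\thb$ be the true parameter point. A point $\tau\ne\thb$ is a {\em trap} if $\thb\in\Phi(\tau)$, and the trap is {\em simple} if $\Phi(\tau)=\{\tau,\thb\}$. The set of traps is denoted by ${\cal T}$. Under (SI) it is empty.

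If $z$ is twice continuously differentiable near an interior point $\tau$, then for $\phi\in\Phi(\tau)$ a $p\times p$ matrix $A(\tau,\phi)$ is defined by the expansion
\begin{equation}\label{eq-A}
m(t,\tau)-m(t,\phi)=A(\tau,\phi)\,F(\tau,\tau)\,(t-\tau)+O(\Vert t-\tau\Vert^2).
\end{equation}
It measures how quickly $\tau$ and $\phi$ are separated when the design moves. Note that $A(\tau,\tau)=0$, and that $A(\tau,\phi)$ is unchanged when $\mu$ is multiplied by a constant. We call $\tau$ {\em regular} if $\Phi(\tau)\subseteq{\rm int}(\Theta)$, the map $z$ is twice continuously differentiable near $\tau$, and
\[
\det F(\tau,\phi)\ne0\quad\mbox{and}\quad A(\tau,\phi)\ne0\qquad\mbox{for all }\phi\in\Phi(\tau)\setminus\{\tau\}.
\]
Then $\Phi(\tau)$ is compact and discrete, hence finite. The following condition takes the place of (SI).

\medskip\noindent{\em Condition {\rm(R)}}\\
(i) ${\cal T}$ is finite, and $\Vert m(t,t)-m(t,\thb)\Vert$ is bounded away from zero outside every neighbourhood of ${\cal T}\cup\{\thb\}$.\\
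(ii) All points of ${\cal T}\cup\{\thb\}$ are regular, and $I+A(\tau,\thb)$ is nonsingular for every trap $\tau$.\\
(iii) No trap is an alias of another point of ${\cal T}\cup\{\thb\}$.

\medskip
The derivative of $t\mapsto m(t,t)-m(t,\thb)$ at $\tau\in{\cal T}\cup\{\thb\}$ is $(I+A(\tau,\thb))F(\tau,\tau)$. So (ii) says in particular that the zeros of this map are nondegenerate, and for continuous $z$ it implies (i). The requirement $A(\tau,\phi)\ne0$ needs at least one optimal point to move with the parameter. Traps on finite experimental regions are therefore not covered.

\medskip\noindent{\em Example 1: A quadratic model.}\\
Let $p\ge1$, let ${\cal X}$ be the unit ball of $\RR^{p+1}$, $\Theta=[-2,\frac32]\times[-1,1]^{p-1}$, and
\[
\mu(x,\theta)=\sum_{j=1}^px_j\vartheta_j+x_{p+1}\Bigl(\vartheta_1^2+\frac15\sum_{j=2}^p\vartheta_j^2\Bigr),\qquad
\thb=(-\tfrac32,0,\ldots,0)^\trp.
\]
With the map $z$ of Appendix A.1, condition (R) holds and $\Phi(\thb)=\{\thb\}$. Moreover, the uniform design on $z(t)$ is locally D-optimal at $t$ among all designs. There are two traps, both simple:
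\[
\tau_1=(1,0,\ldots,0)^\trp,\quad A(\tau_1,\thb)=-\tfrac12I;\qquad
\tau_2=(\tfrac12,0,\ldots,0)^\trp,\quad A(\tau_2,\thb)=-{\rm diag}(2,\tfrac45,\ldots,\tfrac45).
\]

\noindent{\em Example 2: An intermediate product.}\\
The model of Box and Lucas \cite{BL} for two consecutive first order reactions becomes $\mu(x,\theta)=\theta x\exp(-\theta x)$ when the rates are equal. Let ${\cal X}=[0,6]$, $\Theta=[\frac12,12]$ and $\thb=1$. Again (R) holds and $\Phi(\thb)=\{\thb\}$. The only trap is $\tau\approx10.74$. It is simple, with $A(\tau,\thb)\approx-1.467$, see Appendix A.2.

\section{The adaptive algorithm}
We use the algorithm of \cite{FGS3} with least squares estimation, counting the initial stage as stage $0$.
\begin{itemize}
\item[(o)] {\em Initialization.} Fixed points $x_1,\ldots,x_{n_0}$ are chosen. With $m_0(\theta)=(\mu(x_i,\theta))_{i\le n_0}$, the response vector $Y_0=m_0(\thb)+e_0$ is observed.
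\item[(i)] {\em Iteration.} For $k\ge0$ the estimate $\theta_k$ is a minimizer over $\Theta$ of
\[
S_k(\theta)=\Vert Y_0-m_0(\theta)\Vert^2+\sum_{i=1}^k\Vert Y_i-m(\theta_{i-1},\theta)\Vert^2 .
\]
The next batch is taken at $z(\theta_k)$ and yields $Y_{k+1}=m(\theta_k,\thb)+e_{k+1}$.
\end{itemize}
The components of $e_0,e_1,\ldots$ are independent ${\rm N}(0,\sigma^2)$ variables, $\sigma>0$. Ties are broken by any measurable rule depending on the data only. After stage $k$ there are $n_k=n_0+kp$ observations, and $\xi_k$ is the empirical distribution of their design points. Its information matrix at $\thb$ is $M(\xi_k,\thb)=\int f_{\thb}f_{\thb}^\trp\,{\rm d}\xi_k$. We write ${\cal F}_k=\sigma(Y_0,\ldots,Y_k)$, and $\PP_\theta$ for the law of the responses when $\theta$ is true.

For the lower bounds a trap $\tau$ has to be accessible, in the following sense.

\medskip\noindent{\em Condition {\rm(A)}$(\tau)$}\\
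(i) The initial design identifies $\tau$, that is, $m_0(\theta)=m_0(\tau)$ implies $\theta=\tau$.\\
(ii) Every $\phi\in\Phi(\tau)\setminus\{\tau\}$ has a neighbourhood on which $\Vert m(t,t)-m(t,\tau)\Vert$ is bounded away from zero.

\medskip
Part (i) holds whenever $m_0$ is injective. For a simple trap, part (ii) follows from (R), because $z$ is continuous at $\thb$ and $\tau\notin\Phi(\thb)$.

\section{The exponent and some basic properties}
Let $A$ be a real $p\times p$ matrix. For $0<\alpha<1$ consider the Riccati equation
\begin{equation}\label{eq-ric}
P^2+P+\alpha(PA+A^\trp P)=\alpha(1-\alpha)A^\trp A .
\end{equation}
By Lemma \ref{le-exp} it has exactly one symmetric nonnegative definite solution $P_\alpha$. We define
\begin{equation}\label{eq-gamma}
\gamma(A)=\tfrac12\sup_{0<\alpha<1}\tr P_\alpha .
\end{equation}
Call a real matrix $K$ {\em admissible} if all eigenvalues of $K+\frac12I$ have positive real parts. Let $\Sigma_K$ then be the positive definite solution of $(K+\frac12I)\Sigma+\Sigma(K+\frac12I)^\trp=I$, and put
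\[
H(K,A)=\tfrac12\tr\bigl((K-A)\Sigma_K(K-A)^\trp\bigr).
\]
The idea is as follows. Near a trap $\tau$, in the time scale $\log k$, the normalized estimate behaves like a diffusion with drift matrix $-\frac12I$ under $\PP_\tau$, and $-\frac12I-A(\tau,\thb)$ under $\PP_{\thb}$. The number $H(K,A)$ is the relative entropy rate of the drift $-\frac12I-K$ with respect to the drift $-\frac12I-A$. The trap persists if the path imitates a drift which $\tau$ explains better than $\thb$ does.

\begin{lemma}\label{le-exp}
Equation (\ref{eq-ric}) has a unique symmetric nonnegative definite solution. If $A\ne0$ then $0<\gamma(A)\le\frac12\Vert A\Vert^2$ and
\begin{equation}\label{eq-dual}
\gamma(A)=\inf\{H(K,A):\ K\mbox{ admissible},\ H(K,0)<H(K,A)\}.
\end{equation}
For $p=1$,
\begin{equation}\label{eq-scalar}
\gamma(a)=\frac{a^2}{8(1+a)}\ \mbox{ if }a\ge-\tfrac23,\qquad \gamma(a)=-a-\tfrac12\ \mbox{ if }a\le-\tfrac23 .
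\end{equation}
\end{lemma}

In the rest of this section and in all proofs we take $\sigma=1$, which is achieved by dividing $\mu$ and the responses by $\sigma$. The letters $c,C$ denote positive constants which may change from line to line. They do not depend on the path, the stage, or the quantities $n$ and $\lambda$ below. Put
\[
L_l=-\tfrac12S_l,\qquad D_l(\theta,\phi)=\sum_{i=1}^l\Vert m(\theta_{i-1},\theta)-m(\theta_{i-1},\phi)\Vert^2,\qquad
w_l^\phi=\frac1l\sum_{i=1}^l\bigl(Y_i-m(\theta_{i-1},\phi)\bigr).
\]
Only finitely many regular points $\tau$ are considered at a time. For these $\tau$ and their aliases $\phi$, let $B(\phi)$ be the closed ball of radius $\varepsilon$ about $\phi$. Here $\varepsilon>0$ is fixed and sufficiently small; in particular, the balls are disjoint and lie in ${\rm int}(\Theta)$. Let ${\cal V}$ be the finite family of functions $v(t,\theta)$ consisting of the differences $m(t,\theta)-m(t,\phi)$ and the columns of $F(t,\theta)-F(\tau,\phi)$ and of $F(t,\theta)-F(t,\phi)$. For vectors $e_i\in\RR^p$, integers $0\le n<l$ and $\lambda\ge1$, consider the property
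\begin{equation}\label{eq-noise}
\Bigl|\sum_{i=n+1}^lv^\trp(\theta_{i-1},\theta)\,e_i\Bigr|\le\frac14\sum_{i=n+1}^l\Vert v(\theta_{i-1},\theta)\Vert^2+\lambda
\qquad\mbox{for all }\theta\in\Theta,\ v\in{\cal V}.
\end{equation}
We say that the $e_i$ satisfy $N(l,\lambda)$ if (\ref{eq-noise}) holds with $n=0$ and $\Vert Y_0\Vert\le\lambda$.

\begin{lemma}\label{le-noise}
{\rm(i)} If each $e_i$ is ${\cal F}_i$-measurable and conditionally ${\rm N}(0,I)$ given ${\cal F}_{i-1}$, then the conditional probability given ${\cal F}_n$ that (\ref{eq-noise}) fails is at most $Cl^p\exp(-\lambda/C)$.\\
{\rm(ii)} Let $Y_i=m(\theta_{i-1},\phi)+e_i+b_i$ for $1\le i\le l$, where the $e_i$ satisfy $N(l,\lambda)$ and $\sum_{i\le l}\Vert b_i\Vert^2\le\lambda$. Then $L_l(\theta)\ge L_l(\phi)$ implies $D_l(\theta,\phi)\le C\lambda$.
\end{lemma}

The next two lemmas hold path by path. The first is a multiscale version of the counting argument behind the eluder dimension of Russo and Van Roy \cite{RV}.

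\begin{lemma}\label{le-count}
Let $\tau,\phi\in\Theta$ and $W\subseteq\Theta$ be such that $\Vert m(t,t)-m(t,\phi)\Vert\ge c\Vert t-\tau\Vert$ for $t\in W$. If $l\ge2$, $\lambda\ge1$ and $D_j(\theta_j,\phi)\le\lambda$ for all $j\le l$, then
\[
\sum_{j\le l,\ \theta_j\in W}\Vert\theta_j-\tau\Vert^2\le C\lambda\log l .
\]
\end{lemma}

\begin{lemma}\label{le-local}
Let $\tau$ be regular. There is a constant $C_0$ with the following property. Suppose that $l\ge C_0\lambda$, that $Y_i=m(\theta_{i-1},\tau)+e_i+b_i$ for $1\le i\le l$, where the $e_i$ satisfy $N(l,\lambda)$, and that
\[
\sum_{i=1}^l\Vert b_i\Vert^2\le\lambda,\qquad\sum_{i=0}^{l-1}\Vert\theta_i-\tau\Vert^2\le\lambda .
\]
Then $\theta_l$ lies in one of the balls $B(\phi)$, $\phi\in\Phi(\tau)$, and for every $\phi\in\Phi(\tau)$,
\begin{equation}\label{eq-loc1}
\Vert w_l^\phi\Vert^2\le C\lambda/l,\qquad
\max_{B(\phi)}L_l=L_l(\phi)+\tfrac12l\Vert w_l^\phi\Vert^2+O(\lambda^{3/2}l^{-1/2}).
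\end{equation}
If $\theta_l\in B(\tau)$ then, in addition,
\begin{equation}\label{eq-loc2}
F(\tau,\tau)(\theta_l-\tau)=w_l^\tau+O(\lambda/l),\qquad
m(\theta_l,\tau)-m(\theta_l,\phi)=A(\tau,\phi)\,w_l^\tau+O(\lambda/l).
\end{equation}
\end{lemma}

For a regular point $\tau$ let ${\cal K}(\tau)$ be the set of admissible $K$ such that
\[
H(K,0)<H\bigl(K,A(\tau,\phi)\bigr)\qquad\mbox{for all }\phi\in\Phi(\tau)\setminus\{\tau\}.
\]
It contains $K=0$. For $K\in{\cal K}(\tau)$ let $\QQ$ be the law of the responses under which $Y_0$ is distributed as under $\PP_\tau$, and
\begin{equation}\label{eq-Q}
Y_{i+1}=m(\theta_i,\tau)-Kw_i^\tau+\tilde e_{i+1},\qquad i\ge0,\quad w_0^\tau=0,
\end{equation}
where $\tilde e_{i+1}$ is ${\rm N}(0,I)$ and independent of ${\cal F}_i$. For $K=0$ this is $\PP_\tau$. Let $\Omega_\tau$ be the event that $\sum_{i\le l}\Vert\theta_i-\tau\Vert^2=O(\log^3l)$ as $l\to\infty$.

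\begin{lemma}\label{le-capture}
Let $\tau$ be regular and $K\in{\cal K}(\tau)$.\\
{\rm(i)} On $\Omega_\tau$ one has, $\QQ$-almost surely, $\theta_l\to\tau$ and
\[
\frac1{\log l}\,\log\frac{{\rm d}\QQ}{{\rm d}\PP_\phi}\Big|_{{\cal F}_l}\longrightarrow H\bigl(K,A(\tau,\phi)\bigr)\qquad\mbox{for all }\phi\in\Phi(\tau).
\]
{\rm(ii)} Under condition {\rm(A)}$(\tau)$ one has $\QQ(\Omega_\tau)>0$.
\end{lemma}

\section{Adaptive least squares estimators}
Define the escape time and the exponent of the model at $\thb$ by
\[
T=\sup\Bigl\{k:\ \theta_k\in\bigcup_{\tau\in{\cal T}}B(\tau)\Bigr\},\qquad
\gab=\min_{\tau\in{\cal T}}\gamma\bigl(A(\tau,\thb)\bigr),
\]
with $\sup\emptyset=0$ and $\min\emptyset=\infty$. The statements below hold for every sufficiently small radius $\varepsilon$. Under (R) one has $\gab>0$.

\begin{theorem}\label{th-upper}
Assume condition {\rm(R)}. Then $\PP_{\thb}(T\ge k)\le k^{-\gab+o(1)}$. Moreover, $\theta_k\to\thb$ and $M(\xi_k,\thb)\to M(\thb)$ almost surely, and
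\[
\sqrt{n_k}\,(\theta_k-\thb)\stackrel{\rm d}{\longrightarrow}{\rm N}\bigl(0,\sigma^2M^{-1}(\thb)\bigr).
\]
\end{theorem}

So the designs are asymptotically D-optimal whenever some saturated design is locally D-optimal at $\thb$, as in \cite{FGS3}. For the converse bound put
\[
\gamma^+(\tau)=\inf\bigl\{H\bigl(K,A(\tau,\thb)\bigr):\ K\in{\cal K}(\tau)\bigr\}
\]
for a regular trap $\tau$. By (\ref{eq-dual}) and the choice $K=0$,
\begin{equation}\label{eq-plus}
\gamma\bigl(A(\tau,\thb)\bigr)\le\gamma^+(\tau)\le\tfrac12\Vert A(\tau,\thb)\Vert^2,
\end{equation}
with equality on the left if $\tau$ is simple.

\begin{theorem}\label{th-lower}
Let $\tau$ be a regular trap satisfying {\rm(A)}$(\tau)$. Then
\[
\PP_{\thb}\bigl(\Vert\theta_k-\tau\Vert\le\varepsilon\bigr)\ge k^{-\gamma^+(\tau)-o(1)} .
\]
\end{theorem}

A single trap of this kind therefore makes the error probability at least polynomial. The two bounds meet in our main result.

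\begin{theorem}\label{th-exact}
Assume condition {\rm(R)}. Suppose that the minimum defining $\gab$ is attained at a simple trap which is identified by the initial design.\\[.5ex]
{\rm(i)} One has
\[
\PP_{\thb}(T\ge k)=k^{-\gab+o(1)} .
\]
If $\gab<1$ then also $k^{-1}\sum_{l\le k}\EE_{\thb}\Vert\theta_l-\thb\Vert^2=k^{-\gab+o(1)}$.\\[.5ex]
{\rm(ii)} Suppose further that $\Phi(\thb)=\{\thb\}$. Then
\[
\PP_{\thb}\bigl(\Vert\theta_k-\thb\Vert>\varepsilon\bigr)=k^{-\gab+o(1)} .
\]
For $0<q<2\gab$ the moment $\EE_{\thb}\Vert\sqrt{n_k}(\theta_k-\thb)\Vert^q$ converges to that of the normal limit, whereas $\EE_{\thb}\Vert\theta_k-\thb\Vert^q=k^{-\gab+o(1)}$ for $q>2\gab$. In particular,
\[
n_k\,\EE_{\thb}\bigl((\theta_k-\thb)(\theta_k-\thb)^\trp\bigr)\to\sigma^2M^{-1}(\thb)\ \mbox{ if }\gab>1,\qquad
\EE_{\thb}\Vert\theta_k-\thb\Vert^2=n_k^{-\gab+o(1)}\ \mbox{ if }\gab<1 .
\]
\end{theorem}

The assumption of part (ii) says that the optimal design at the true point identifies that point. The slow rate is thus due to the adaptation, and not to the design at which the algorithm aims.

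\medskip\noindent{\em Examples 1 and 2 (continued).}\\
Let $m_0$ be injective. In Example 1 one has $\gab=p/16$. The mean squared error is $n_k^{-p/16+o(1)}$ for $p\le15$, and it has the efficient limit for $p\ge17$. By contrast, repeated observation at the first $p$ unit vectors measures $\theta$ directly and gives the order $1/n$. In Example 2 one has $\gab\approx0.967$, so the normalized mean squared error diverges there as well.

\section{Other estimators}
One might try to repair the rate by analysing the data differently at the end. This cannot improve the worst case over the parameter space.

\begin{theorem}\label{th-final}
Under the assumptions of Theorem \ref{th-lower}, every sequence of ${\cal F}_k$-measurable estimators $\tilde\theta_k$ satisfies
\[
\max_{\phi\in\{\thb,\tau\}}\PP_\phi\bigl(\Vert\tilde\theta_k-\phi\Vert>\varepsilon\bigr)\ge k^{-\gamma^+(\tau)-o(1)} .
\]
\end{theorem}

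The algorithm of \cite{FGS3} may also be driven by estimators other than least squares, for instance by Bayes or penalized estimators. The next result covers all of them. Its proof is a change of measure in the manner of Lai and Robbins \cite{LR85}.

\begin{theorem}\label{th-any}
Let the algorithm employ arbitrary ${\cal F}_k$-measurable estimators $\theta_k\in\Theta$. Let $\tau$ be a regular trap and $A=A(\tau,\thb)$. Suppose that the estimators are efficient in mean square at $\tau$, that is, under $\PP_\tau$ the vectors $\sqrt{n_k}(\theta_k-\tau)$ converge to ${\rm N}(0,\sigma^2M^{-1}(\tau))$ in distribution and with second moments. Then
\[
\PP_{\thb}\bigl(\Vert\theta_k-\tau\Vert\le\varepsilon\bigr)\ge k^{-\Vert A\Vert^2/2-o(1)} .
\]
In particular, $n_k\EE_{\thb}\Vert\theta_k-\thb\Vert^2\to\infty$ if $\Vert A\Vert^2<2$.
\end{theorem}

In Example 1 with $p\le7$, no sequence of estimators driving the algorithm is therefore efficient in mean square at both $\tau_1$ and $\thb$.

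\medskip\noindent{\em Remarks.}\\
1. A change of the design does help. Suppose that a design identifying $\thb$ is inserted about $\log^3k$ times among the first $k$ stages. The argument of Lemma \ref{le-noise} then shows that the error probability decreases faster than any power of $k$.\\
2. A small $\sigma$ or a large initial design may make trapping rare at practical sample sizes. This affects only the $o(1)$ terms.\\
3. For traps which are not simple the first inequality in (\ref{eq-plus}) may be strict, and then we obtain polynomial bounds on both sides but not the exact exponent. The moments of order exactly $2\gab$, nonnormal errors, and the adaptive Wynn algorithm for $p\ge2$ are not treated.

\appendix
\section{Appendix}
\subsection{Supplement to Example 1}
Write $\mu(x,\theta)=x^\trp\pi(\theta)$ with $\pi(\theta)=(\theta^\trp,\theta^\trp\Gamma\theta)^\trp$ and $\Gamma={\rm diag}(1,\frac15,\ldots,\frac15)$. Let $J=J(t)$ be the Jacobian of $\pi$ at $t$, so that $f_t(x)=J^\trp x$ and $J^\trp J=I+4\Gamma tt^\trp\Gamma$. Let $z(t)$ consist of the orthonormal columns of $J(J^\trp J)^{-1/2}$. Then $M(t)=J^\trp J/p$ and $f_t^\trp(x)M^{-1}(t)f_t(x)\le p\Vert x\Vert^2\le p$. By the Kiefer--Wolfowitz theorem the uniform design on $z(t)$ is locally D-optimal, and so it is the best saturated design as well. Furthermore,
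\[
m(t,\tau)-m(t,\phi)=(J^\trp J)^{-1/2}(\tau-\phi-2\kappa\Gamma t),\qquad\kappa=\phi^\trp\Gamma\phi-\tau^\trp\Gamma\tau .
\]
Hence $\phi\in\Phi(\tau)$ if and only if $\phi=(I-2\kappa\Gamma)\tau$, and then $A(\tau,\phi)=-2\kappa(J^\trp J)^{-1/2}\Gamma(J^\trp J)^{-1/2}$ with $J=J(\tau)$.

For $\phi=\thb$ one has $\kappa\le\frac94$, so $1-\frac25\kappa>0$ and all traps lie on the first axis. A point on that axis with coordinate $u\ne0$ has at most one other alias, namely the point on the axis with coordinate $-u-1/(2u)$. This equals $-\frac32$ exactly for $u=1$ and $u=\frac12$, where $\kappa=\frac54$ and $\kappa=2$. The stated matrices follow. For $u=-\frac32$ it equals $\frac{11}6$, which is outside the parameter range. At the traps, $\det F(\tau,\thb)$ is a positive multiple of $1-6u\ne0$. Thus (R) holds.

For diagonal $A$ the matrix $P_\alpha$ is the diagonal matrix of the scalar solutions, by uniqueness. Hence $\gamma(-\frac12I)=p/16$ by (\ref{eq-scalar}). For scalar $a<-\frac12$ one has $P_\alpha\to-2a-1$ as $\alpha\to1$. So the exponent of $\tau_2$ is at least $\frac32+\frac3{10}(p-1)$, and $\gab=p/16$.

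\subsection{Supplement to Example 2}
One has $f_t(x)=t^{-1}v(1-v)e^{-v}$ with $v=tx$. The nonzero extrema are at $v=(3\pm\sqrt5)/2$, and the modulus is largest at $v_*=(3+\sqrt5)/2$. So $z(t)=v_*/t$. The equation $ve^{-v}=v_*e^{-v_*}$ has one further root, $v_0\approx0.2437$. Hence $\Phi(t)=\{t,tv_0/v_*\}\cap\Theta$, and the only trap is $\tau=v_*/v_0$. Since $v_0\ne1$, one has $F(\tau,\thb)\ne0$. Differentiation and (\ref{eq-scalar}) give
\[
A(\tau,\thb)=-1-\frac{1-v_0}{v_*-1},\qquad\gab=\frac12+\frac{1-v_0}{v_*-1}\approx0.967 .
\]

\subsection{Proofs of the lemmas}
{\bf Proof of Lemma \ref{le-exp}}\\
We use the following case of the theorem on algebraic Riccati equations, see Ku\v cera \cite{Ku}. Let $B,E$ be real $p\times p$ matrices such that $Ev\ne0$ for every complex eigenvector $v$ of $B$ whose eigenvalue has nonpositive real part. Then $P^2+PB+B^\trp P=E^\trp E$ has a unique symmetric nonnegative definite solution, and all eigenvalues of $B+P$ have positive real parts.

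Take $B=\frac12I+\alpha A$ and $E=\sqrt{\alpha(1-\alpha)}A$. The hypothesis holds because $Ev=0$ implies $Bv=v/2$. So $P_\alpha$ exists and is unique, and $K_\alpha=P_\alpha+\alpha A$ is admissible. For any admissible $K$, equation (\ref{eq-ric}) gives
\[
\alpha(K-A)^\trp(K-A)+(1-\alpha)K^\trp K=(K-K_\alpha)^\trp(K-K_\alpha)+P_\alpha(K+\tfrac12I)+(K+\tfrac12I)^\trp P_\alpha .
\]
Multiply by $\frac12\Sigma_K$ and take traces. With $g(\alpha)=\frac12\tr P_\alpha$ this yields
\begin{equation}\label{eq-square}
\alpha H(K,A)+(1-\alpha)H(K,0)=g(\alpha)+H(K,K_\alpha).
\end{equation}
So $g(\alpha)$ is the minimum over $K$ of the left side, attained at $K_\alpha$. Consequently $g$ is concave, and the infimum in (\ref{eq-dual}) is at least $\gamma(A)$. The choice $K=0$, for which $\Sigma_K=I$, gives $g(\alpha)\le\frac12\alpha\Vert A\Vert^2$. If $A\ne0$ then $P_\alpha\ne0$, so $g>0$.

The matrices $P_\alpha$ are bounded, and by uniqueness they depend continuously on $\alpha$. Hence $h(\alpha)=H(K_\alpha,A)-H(K_\alpha,0)$ is continuous. By (\ref{eq-square}) it is a supergradient of $g$ at $\alpha$, so it is nonincreasing. It is positive for small $\alpha$, since $g>0$ and $g(0+)=0$. Let $\alpha_*=\sup\{\alpha:h(\alpha)>0\}$. For $\alpha<\alpha_*$ the matrix $K_\alpha$ is feasible in (\ref{eq-dual}), and
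\[
H(K_\alpha,A)=g(\alpha)+(1-\alpha)h(\alpha)\le\gamma(A)+(1-\alpha)h(\alpha).
\]
As $\alpha\uparrow\alpha_*$ the last term tends to zero, because $h(\alpha_*)=0$ if $\alpha_*<1$, and $h$ is positive and nonincreasing if $\alpha_*=1$. This proves (\ref{eq-dual}).

For $p=1$ one has $H(K,a)=(K-a)^2/(2+4K)$ for $K>-\frac12$. Its derivative has the sign of $(K-a)(K+1+a)$, and the constraint in (\ref{eq-dual}) is $|K|<|K-a|$. The infimum is therefore the value at $K=a/2$ if $a\ge-\frac23$, and the value at $K=-1-a$ otherwise. This is (\ref{eq-scalar}), the case $a=0$ being trivial.\eop

\noindent{\bf Proof of Lemma \ref{le-noise}}\\
(i) For fixed $v$ and $\theta$ the variables $\exp(\pm\frac12\sum v^\trp e_i-\frac18\sum\Vert v\Vert^2)$ have conditional mean one. So the inequality in (\ref{eq-noise}), with $\lambda/2$ in place of $\lambda$, fails with probability at most $2e^{-\lambda/4}$. Apply this on a $(1/l)$-net of $\Theta$ with at most $Cl^p$ points. The functions $v$ are bounded, and Lipschitz in $\theta$ uniformly in $t$. Passing to a nearest net point thus changes the difference of the two sides by at most $C(1+l^{-1}\sum_{i=n+1}^l\Vert e_i\Vert)$. By Jensen's inequality, $\exp(l^{-1}\sum\Vert e_i\Vert)$ has bounded conditional mean. So this error exceeds $\lambda/2$ with probability at most $Ce^{-\lambda/C}$.

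(ii) With $\Delta_i=m(\theta_{i-1},\theta)-m(\theta_{i-1},\phi)$ and $D=D_l(\theta,\phi)$,
\[
0\le L_0(\theta)-L_0(\phi)+\sum_{i=1}^l\Delta_i^\trp(e_i+b_i)-\tfrac12D\le C\lambda+(\tfrac14D+\lambda)+(\tfrac18D+2\lambda)-\tfrac12D .
\]
Hence $D\le C\lambda$.\eop

\noindent{\bf Proof of Lemma \ref{le-count}}\\
Indices with $\Vert\theta_j-\tau\Vert\le l^{-1/2}$ contribute at most $2$. The other points lie in $O(\log l)$ shells $\rho<\Vert t-\tau\Vert\le2\rho$ with $\rho\le{\rm diam}(\Theta)$. Since $m$ is Lipschitz in its second argument, each shell can be cut into a bounded number of cells such that $\Vert m(t,\theta)-m(t,\phi)\Vert\ge c\rho/2$ whenever $t\in W$ and $\theta$ are in the same cell. Suppose that a cell contains $\theta_j\in W$ for $\nu$ indices $j\le l$. At the last of them,
\[
(\nu-1)c^2\rho^2/4\le D_j(\theta_j,\phi)\le\lambda .
\]
The cell therefore contributes at most $4\rho^2\nu\le C\lambda$.\eop

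\noindent{\bf Proof of Lemma \ref{le-local}}\\
The map $z$ is bounded, and differentiable at $\tau$. Hence for all $t,\theta\in\Theta$,
\begin{equation}\label{eq-lip}
\Vert m(t,\theta)-m(\tau,\theta)\Vert+\Vert F(t,\theta)-F(\tau,\theta)\Vert\le C\Vert t-\tau\Vert .
\end{equation}
Outside the balls $B(\phi)$, $\phi\in\Phi(\tau)$, one has $\Vert m(\tau,\theta)-m(\tau,\tau)\Vert\ge c$, and so $D_l(\theta,\tau)\ge cl-C\lambda$. Lemma \ref{le-noise}(ii) gives $D_l(\theta_l,\tau)\le C\lambda$. For large $C_0$ the first assertion follows.

Fix $\phi\in\Phi(\tau)$ and put $G=F(\tau,\phi)$. By (\ref{eq-lip}), $Y_i-m(\theta_{i-1},\phi)=e_i+b_i'$ with $\sum\Vert b_i'\Vert^2\le C\lambda$. For $\phi+h\in B(\phi)$,
\begin{equation}\label{eq-taylor}
m(t,\phi+h)-m(t,\phi)=Gh+O\bigl(\Vert h\Vert(\Vert t-\tau\Vert+\Vert h\Vert)\bigr).
\end{equation}
As $G$ is nonsingular and $\varepsilon$ is small, $D_l(\phi+h,\phi)\ge(cl-C\lambda)\Vert h\Vert^2$. Let $\phi+\hat h$ maximize $L_l$ on $B(\phi)$. Lemma \ref{le-noise}(ii) gives $\Vert\hat h\Vert^2\le C\lambda/l$, so the maximizer is interior for large $C_0$.

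Let $\Vert h\Vert\le\Vert\hat h\Vert$ and $F_i=F(\theta_{i-1},\phi+h)$. Then $\sum\Vert F_i-G\Vert^2\le C\lambda$. Property $N(l,\lambda)$ and the Cauchy--Schwarz inequality give $\sum(F_i-G)^\trp(e_i+b_i')=O(\lambda)$. By (\ref{eq-taylor}) and $\sum_{i<l}\Vert\theta_i-\tau\Vert\le\sqrt{l\lambda}$,
\[
\sum_{i=1}^lF_i^\trp\bigl(m(\theta_{i-1},\phi+h)-m(\theta_{i-1},\phi)\bigr)=lG^\trp Gh+O(\lambda).
\]
Also $\nabla L_0=O(\lambda)$. Altogether,
\[
\nabla L_l(\phi+h)=lG^\trp(w_l^\phi-Gh)+O(\lambda).
\]
At $h=\hat h$ the gradient vanishes, whence $G\hat h=w_l^\phi+O(\lambda/l)$. This bounds $w_l^\phi$ as claimed. Integration along the segment from $0$ to $\hat h$ gives
\[
L_l(\phi+\hat h)-L_l(\phi)=\tfrac12l\Vert w_l^\phi\Vert^2-\tfrac12l\Vert w_l^\phi-G\hat h\Vert^2+O(\lambda\Vert\hat h\Vert),
\]
and (\ref{eq-loc1}) follows. If $\theta_l\in B(\tau)$, we may take $\hat h=\theta_l-\tau$ for the ball $B(\tau)$. Together with (\ref{eq-A}) this gives (\ref{eq-loc2}).\eop

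\noindent{\bf Proof of Lemma \ref{le-capture}}\\
Write $w_i=w_i^\tau$ and $u_i=\sqrt i\,w_i$. We first show that, under $\QQ$,
\begin{equation}\label{eq-gauss}
\frac1{\log l}\sum_{i\le l}w_iw_i^\trp\to\Sigma_K\ \mbox{ a.s.},\qquad
\Vert u_l\Vert^2=o(\log l)\ \mbox{ a.s.},\qquad
\EE(\Vert u_l\Vert^2\,|\,{\cal F}_n)\le C(1+\Vert u_n\Vert^2),
\end{equation}
the last for $l\ge n\ge1$. By (\ref{eq-Q}), $(i+1)w_{i+1}=iw_i-Kw_i+\tilde e_{i+1}$, whatever the design points are. So $(u_i)$ is a centred Gaussian sequence with
\[
u_{i+1}=B_iu_i+(i+1)^{-1/2}\tilde e_{i+1},\qquad B_i=I-i^{-1}(K+\tfrac12I)+O(i^{-2}).
\]
In the norm defined by $\Sigma_K^{-1}$, the matrix $B_i$ has operator norm at most $1-c/i$ for large $i$. Hence $\Vert B_{l-1}\cdots B_n\Vert\le C(n/l)^c$, which gives the third claim. Since $\Sigma_K=B_i\Sigma_KB_i^\trp+I/(i+1)+O(i^{-2})$, it also gives ${\rm Cov}(u_l)\to\Sigma_K$, and $\Vert{\rm Cov}(u_n,u_l)\Vert\le C(n/l)^c$.

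For $a\in\RR^p$ the variance of $\sum_{i\le l}(a^\trp u_i)^2/i$ is therefore $O(\log l)$. Chebyshev's inequality and the Borel--Cantelli lemma along $l=\lfloor\exp(j^2)\rfloor$, together with monotonicity in $l$, prove the first claim. Gronwall's inequality for $iw_i$ and Doob's inequality show that $\max\{\Vert u_i\Vert:2^j\le i\le2^{j+1}\}$ has a bounded sixth moment. The Borel--Cantelli lemma then gives the second claim.

\smallskip
(i) By Lemma \ref{le-noise}(i), almost surely the $\tilde e_i$ satisfy $N(l,\log^2l)$ for all large $l$. On $\Omega_\tau$, Lemma \ref{le-local} thus applies for all large $l$ with $b_{i+1}=-Kw_i$ and $\lambda=\log^4l$. The set ${\cal I}=\{i:\theta_i\notin B(\tau)\}$ has $O(\log^3l)$ elements up to $l$. By (\ref{eq-gauss}), $\sum_{i\in{\cal I}}\Vert w_i\Vert<\infty$.

Fix $\phi\in\Phi(\tau)$, and put $A=A(\tau,\phi)$ and $\delta_{i+1}=m(\theta_i,\tau)-m(\theta_i,\phi)$. These vectors are bounded, and $\delta_{i+1}=Aw_i+O(i^{-1}\log^4i)$ for $i\notin{\cal I}$. Hence
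\[
w_l^\phi=w_l+\frac1l\sum_{i\le l}\delta_i=o\bigl(\sqrt{l^{-1}\log l}\bigr),
\]
and (\ref{eq-loc1}) gives $\max_{B(\phi)}L_l=L_l(\phi)+o(\log l)$. Next,
\[
L_l(\tau)-L_l(\phi)=O(1)+\sum_{i<l}\bigl(\tfrac12\Vert\delta_{i+1}\Vert^2-\delta_{i+1}^\trp Kw_i\bigr)+\sum_{i\le l}\delta_i^\trp\tilde e_i .
\]
Put $J_l=\sum_{i\in{\cal I},\,i<l}\Vert\delta_{i+1}\Vert^2$. By (\ref{eq-gauss}) the first sum equals
\[
\tfrac12J_l+\bigl(H(K,A)-H(K,0)+o(1)\bigr)\log l .
\]
The second sum is $o(J_l+\log l)$ by the strong law for martingales. For $\phi\ne\tau$ the definition of ${\cal K}(\tau)$ now shows that $L_l(\tau)>\max_{B(\phi)}L_l$ eventually. By Lemma \ref{le-local} the set ${\cal I}$ is finite, and $\theta_l\to\tau$. Finally,
\[
\log\frac{{\rm d}\QQ}{{\rm d}\PP_\phi}\Big|_{{\cal F}_l}
=O(1)+\sum_{i<l}\Bigl(\tfrac12\Vert\delta_{i+1}-Kw_i\Vert^2+(\delta_{i+1}-Kw_i)^\trp\tilde e_{i+1}\Bigr),
\]
which is $(H(K,A)+o(1))\log l$ by the same arguments.

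\smallskip
(ii) Let $W=\bigcup_{\phi\in\Phi(\tau)}B(\phi)$. By (\ref{eq-taylor}) and (A)$(\tau)$(ii), one has $\Vert m(t,t)-m(t,\tau)\Vert\ge c\Vert t-\tau\Vert$ on $W$. By (A)$(\tau)$(i) and compactness there is an $a\in(0,\frac12]$ such that $\Vert m_0(\theta)-m_0(\tau)\Vert\le2a$ implies $\theta\in B(\tau)$.

The event $E_n=\{S_n(\tau)\le a^2\}$ has positive $\QQ$-probability for each $n$, since the residuals at $\tau$ have a positive joint density. On $E_n$ one has $S_j(\theta_j)\le S_j(\tau)\le a^2$ for $j\le n$. Hence $\theta_j\in B(\tau)$ and $D_j(\theta_j,\tau)\le1$ for $j\le n$. Also $\Vert u_n\Vert\le1$.

Let $n$ be large. By Lemma \ref{le-noise}(i), the last bound in (\ref{eq-gauss}) and Markov's inequality, the following has conditional probability at least $\frac12$ on $E_n$: the $\tilde e_i$ satisfy (\ref{eq-noise}) with $\lambda=\log^2l$ for all $l>n$, and $\sum_{i\ge n}\Vert w_i\Vert^2/\log^2(i+1)\le1$. On this event write $Y_i-m(\theta_{i-1},\tau)=e_i+b_i$, with $e_i=0$ for $i\le n$ and $e_i=\tilde e_i$ for $i>n$. For all $l>n$ the $e_i$ satisfy $N(l,\log^2l)$, and $\sum_{i\le l}\Vert b_i\Vert^2\le C\log^2l$. Lemma \ref{le-noise}(ii) gives $D_l(\theta_l,\tau)\le C\log^2l$.

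Suppose that $l>n$ and $\theta_j\in W$ for all $j<l$. Lemma \ref{le-count} gives $\sum_{j<l}\Vert\theta_j-\tau\Vert^2\le C\log^3l$. The constants do not depend on $n$, so for large $n$ Lemma \ref{le-local} applies and gives $\theta_l\in W$. By induction the bound holds for all $l>n$, and $\Omega_\tau$ occurs.\eop

\subsection{Proofs of the theorems}
A sequence of events is called {\em negligible} if their probabilities are $O(k^{-q})$ for every $q$.

\medskip\noindent{\bf Proof of Theorem \ref{th-upper}}\\
\underline{Step 1. A late visit to a trap forces a long stay.} By (R), for small $\varepsilon$ and every $\tau\in{\cal T}\cup\{\thb\}$,
\begin{equation}\label{eq-growth}
\Vert m(t,t)-m(t,\thb)\Vert\ge c\Vert t-\tau\Vert\quad\mbox{on}\quad
W_\tau=\Theta\setminus\bigcup\bigl\{B(\tau'):\tau'\in{\cal T}\cup\{\thb\},\ \tau'\ne\tau\bigr\}.
\end{equation}
Indeed, (R)(ii) gives this on $B(\tau)$ and (R)(i) gives it elsewhere. For a trap $\tau$, condition (R)(iii) and continuity give
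\begin{equation}\label{eq-sep}
\Vert m(t,\theta)-m(t,\thb)\Vert\ge c\qquad\mbox{for }t\notin W_\tau,\ \theta\in B(\tau).
\end{equation}
Let $G_k$ be the event that the errors satisfy $N(l,\log^2k)$ and $\Vert e_l\Vert\le\log k$ for all $1\le l\le2k$. Its complement is negligible. On $G_k$, Lemma \ref{le-noise}(ii) gives $D_l(\theta_l,\thb)\le C\log^2k$ for $l\le2k$. By (\ref{eq-growth}) and Lemma \ref{le-count},
\begin{equation}\label{eq-energy}
\sum_{i\le2k,\ \theta_i\in W_\tau}\Vert\theta_i-\tau\Vert^2\le C\log^3k\qquad\mbox{on $G_k$, for all }\tau\in{\cal T}\cup\{\thb\}.
\end{equation}
Suppose that $G_k$ occurs and $\theta_l\in B(\tau)$ for a trap $\tau$ and some $l\in[k,2k]$. By (\ref{eq-sep}) at most $C\log^2k$ indices $i<l$ have $\theta_i\notin W_\tau$. So for large $k$ the event
\[
E_k=\Bigl\{\sum_{i<k}\Vert\theta_i-\tau\Vert^2\le\Lambda\Bigr\},\qquad\Lambda=\log^4k,
\]
occurs. In Steps 2 to 4 we fix the trap $\tau$, write $A=A(\tau,\thb)$, and prove
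\begin{equation}\label{eq-key}
\PP_{\thb}(E_k)\le k^{-\gamma(A)+o(1)} .
\end{equation}

\noindent\underline{Step 2. A martingale.} Fix $\alpha\in(0,1)$ and put $s=1-\alpha$. For symmetric $P$ let
\[
R(P)=\alpha sA^\trp A-\alpha(PA+A^\trp P)-P^2-P .
\]
This map is concave in the Loewner order. One has $R(P_\alpha)=0$, and
\[
R(-sI)=\alpha s\,(I+A)^\trp(I+A)
\]
is positive definite by (R)(ii). Put $P=(1-\eta)P_\alpha-\eta sI$, with $\eta\in(0,1)$ so small that $\tr P>0$. Then
\begin{equation}\label{eq-P}
P\ge-\eta sI\qquad\mbox{and}\qquad R(P)\ge2c_1I\ \mbox{ for some }c_1>0 .
\end{equation}
Let $k_0=\lceil\Lambda^4\rceil$, $w_i=w_i^\tau$, $\delta_{i+1}=m(\theta_i,\tau)-m(\theta_i,\thb)$, and $\ell_l=L_l(\tau)-L_l(\thb)$. The vector $v_i=s\delta_{i+1}-Pw_i$ is ${\cal F}_i$-measurable. For $l\ge k_0$ define
\[
Z_l=\exp\Bigl(s\ell_{k_0}+\tfrac12\eta s\,k_0\Vert w_{k_0}\Vert^2+\sum_{i=k_0}^{l-1}\bigl(v_i^\trp e_{i+1}-\tfrac12\Vert v_i\Vert^2\bigr)\Bigr).
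\]
On ${\cal F}_{k_0}$ the density of $\PP_\tau$ with respect to $\PP_{\thb}$ is $\exp(\ell_{k_0})$. Under $\PP_\tau$ the vector $\sqrt{k_0}\,w_{k_0}$ is exactly ${\rm N}(0,I)$. By Jensen's inequality,
\[
\EE_{\thb}Z_{k_0}\le\Bigl(\EE_\tau\exp\bigl(\tfrac12\eta k_0\Vert w_{k_0}\Vert^2\bigr)\Bigr)^s=(1-\eta)^{-ps/2}.
\]
So under $\PP_{\thb}$ the sequence $(Z_l)$ is a nonnegative martingale whose mean is bounded in $k$.

\smallskip\noindent\underline{Step 3. A pathwise lower bound.} Let $G_k'$ be the event that
\[
\Bigl|\sum_{i=k_0}^{l-1}\frac{e_{i+1}^\trp Pe_{i+1}-\tr P}{i}\Bigr|\le1\qquad\mbox{for all }k_0\le l\le k .
\]
For large $k$, the moment generating function of each of these sums at $\pm\sqrt{k_0}$ is at most $\exp(Ck_0\sum_{i\ge k_0}i^{-2})\le C$. Since $\sqrt{k_0}\ge\log^8k$, the complement of $G_k'$ is negligible.

We now work on $E_k\cap G_k\cap G_k'$. The residuals at $\tau$ are $r_i=Y_i-m(\theta_{i-1},\tau)=e_i-\delta_i$, and $\sum_{i\le k}\Vert\delta_i\Vert^2\le C\Lambda$ by (\ref{eq-lip}). So Lemma \ref{le-local} applies for $k_0\le l\le k$ with $\lambda=C\Lambda$, and gives $\Vert w_l\Vert^2\le C\Lambda/l$. Call an index $l\in[k_0,k)$ {\em ordinary} if $\theta_l\in B(\tau)$. At most $C\Lambda$ indices are not ordinary. For ordinary $l$, the lemma and $L_l(\theta_l)\ge L_l(\thb)$ give
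\begin{equation}\label{eq-ord}
\delta_{l+1}=Aw_l+O(\Lambda/l),\qquad\ell_l\ge-\tfrac12l\Vert w_l\Vert^2-C .
\end{equation}
Since $\ell_{i+1}-\ell_i=\delta_{i+1}^\trp e_{i+1}-\frac12\Vert\delta_{i+1}\Vert^2$, one has
\begin{equation}\label{eq-incr}
v_i^\trp e_{i+1}-\tfrac12\Vert v_i\Vert^2=s(\ell_{i+1}-\ell_i)-w_i^\trp Pr_{i+1}
+\tfrac12\alpha s\Vert\delta_{i+1}\Vert^2-\alpha w_i^\trp P\delta_{i+1}-\tfrac12\Vert Pw_i\Vert^2 .
\end{equation}
Put $q_i=w_i^\trp Pw_i$. From $(i+1)w_{i+1}=iw_i+r_{i+1}$ one obtains the identity
\[
2w_i^\trp Pr_{i+1}=(i+2)q_{i+1}-(i+1)q_i+q_i+\frac{q_{i+1}}i-\frac{r_{i+1}^\trp Pr_{i+1}}i .
\]
We sum it over $k_0\le i<l$, using $|q_i|\le C\Lambda/i$. By the Cauchy--Schwarz inequality, replacing $r_{i+1}$ by $e_{i+1}$ in the last term changes the sum by at most $C(\sqrt{\Lambda/k_0}\,\log k+\Lambda/k_0)=o(1)$. By the definition of $G_k'$,
\[
2\sum_{i=k_0}^{l-1}w_i^\trp Pr_{i+1}=lq_l-k_0q_{k_0}+\sum_{i=k_0}^{l-1}q_i-(\tr P)\log(l/k_0)+O(1).
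\]
Insert this into the sum of (\ref{eq-incr}). As $q_{k_0}+\eta s\Vert w_{k_0}\Vert^2\ge0$ by (\ref{eq-P}),
\[
\log Z_l\ge s\ell_l-\tfrac12lq_l+\tfrac12(\tr P)\log(l/k_0)+\tfrac12\sum_{i=k_0}^{l-1}\beta_i-C,
\]
where $\beta_i=\alpha s\Vert\delta_{i+1}\Vert^2-2\alpha w_i^\trp P\delta_{i+1}-\Vert Pw_i\Vert^2-q_i$.

For ordinary $i$, (\ref{eq-ord}) gives $\beta_i=w_i^\trp R(P)w_i+O((\Lambda/i)^{3/2})$, and these errors sum to $o(1)$. For the other indices, minimizing over $\delta_{i+1}$ gives $\beta_i\ge-C\Vert w_i\Vert^2$. The sum of $\Vert w_i\Vert^2$ over those indices is at most $C\Lambda^2/k_0=o(1)$. Put $V_l=1+\sum_{i=k_0}^{l-1}\Vert w_i\Vert^2$. By (\ref{eq-P}) and (\ref{eq-ord}), there is a constant $C_1$ such that for every ordinary $l$,
\begin{equation}\label{eq-Z}
\log Z_l\ge\tfrac12(\tr P)\log(l/k_0)+c_1V_l-C_1l\Vert w_l\Vert^2-C .
\end{equation}

\noindent\underline{Step 4. Choice of the stage.} For large $k$, some ordinary $l\in[k^{1-\eta},k)$ satisfies $C_1l\Vert w_l\Vert^2\le c_1V_l$. Otherwise $V_{l+1}\ge(1+c_1/(C_1l))V_l$ would hold for all but $C\Lambda$ indices in that range. This would give $V_k\ge k^c$, contradicting $V_k\le C\Lambda\log k$. By (\ref{eq-Z}),
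\[
\max_{k_0\le l\le k}Z_l\ge c\,(k^{1-\eta}/k_0)^{(\tr P)/2}\qquad\mbox{on }E_k\cap G_k\cap G_k' .
\]
The maximal inequality for nonnegative martingales yields $\PP_{\thb}(E_k)\le k^{-(1-\eta)(\tr P)/2+o(1)}$. Letting $\eta\to0$ and taking the supremum over $\alpha$ proves (\ref{eq-key}).

\smallskip\noindent\underline{Step 5. Conclusion.} By Step 1 and (\ref{eq-key}), the probability of visiting a ball around a trap during $[k,2k]$ is at most $k^{-\gab+o(1)}$. As $\gab>0$, summation over the intervals $[2^jk,2^{j+1}k]$ gives the bound for $\PP_{\thb}(T\ge k)$. In particular $T<\infty$ almost surely.

Almost surely $G_k$ holds for all large $k$. So (\ref{eq-energy}) with $\tau=\thb$ gives $\PP_{\thb}(\Omega_{\thb})=1$. Lemma \ref{le-capture}(i) with $\tau=\thb$ and $K=0$ yields $\theta_k\to\thb$. Continuity of $z$ at $\thb$ gives $M(\xi_k,\thb)\to M(\thb)$. Finally, (\ref{eq-loc2}) gives
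\[
F(\thb,\thb)(\theta_k-\thb)=\frac1k\sum_{i=1}^ke_i+O(k^{-1}\log^4k)\quad\mbox{a.s.},
\]
and asymptotic normality follows since $n_k/k\to p$.\eop

\noindent{\bf Proof of Theorems \ref{th-lower} and \ref{th-final}}\\
Let $K\in{\cal K}(\tau)$ and $h>H(K,A(\tau,\thb))$. Then also $h>H(K,0)$. Let $E_k\in{\cal F}_k$ now denote the event that $\theta_k\in B(\tau)$ and that the densities of $\QQ$ with respect to $\PP_{\thb}$ and $\PP_\tau$ on ${\cal F}_k$ are both at most $k^h$. By Lemma \ref{le-capture}, $\liminf\QQ(E_k)\ge\QQ(\Omega_\tau)>0$. Hence
\[
\PP_{\thb}\bigl(\theta_k\in B(\tau)\bigr)\ge k^{-h}\,\QQ(E_k)\ge ck^{-h}
\]
for large $k$. An estimate $\tilde\theta_k$ cannot lie in both $B(\thb)$ and $B(\tau)$, so likewise
\[
\PP_{\thb}\bigl(\tilde\theta_k\notin B(\thb)\bigr)+\PP_\tau\bigl(\tilde\theta_k\notin B(\tau)\bigr)\ge k^{-h}\,\QQ(E_k)\ge ck^{-h}.
\]
The number $h$ can be taken arbitrarily close to $\gamma^+(\tau)$.\eop

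\noindent{\bf Proof of Theorem \ref{th-exact}}\\
The minimizing trap $\tau$ satisfies (A)$(\tau)$, and $\gamma^+(\tau)=\gab$ by (\ref{eq-dual}). All the lower bounds therefore follow from Theorem \ref{th-lower}. The upper bound for $T$ is in Theorem \ref{th-upper}. By (\ref{eq-energy}) with $\tau=\thb$,
\[
\sum_{l\le k}\EE_{\thb}\Vert\theta_l-\thb\Vert^2\le C\log^3k+C\sum_{l\le k}\PP_{\thb}(T\ge l)+Ck\,\PP_{\thb}(G_k^{\rm c}),
\]
which completes the proof of (i).

Now let $\Phi(\thb)=\{\thb\}$. By (\ref{eq-lip}), (\ref{eq-taylor}) and compactness, $\Vert m(t,\theta)-m(t,\thb)\Vert\ge c\Vert\theta-\thb\Vert$ for all $\theta\in\Theta$ and all $t$ in some neighbourhood of $\thb$. On $G_k^*=G_k\cap\{T<k/2\}$, by (\ref{eq-energy}), all but $C\log^3k$ of the estimates $\theta_i$, $k/2\le i<k$, lie in that neighbourhood. With $h=\theta_k-\thb$ this gives, for large $k$,
\[
ck\Vert h\Vert^2\le D_k(\theta_k,\thb)\le C\log^2k\qquad\mbox{on }G_k^* .
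\]
So $\Vert h\Vert\le\varepsilon$ on $G_k^*$. The complement of $G_k^*$ has probability at most $k^{-\gab+o(1)}$, which proves the statement on the error probability.

Put $U_k=\sum_{i=1}^kF^\trp(\theta_{i-1},\thb)e_i$. On $G_k^*$, apply $N(k,\log^2k)$ to the columns of $F(t,\theta)-F(t,\thb)$ for $\theta$ on the segment from $\thb$ to $\theta_k$. Together with $L_k(\theta_k)\ge L_k(\thb)$ this gives
\[
\tfrac12D_k(\theta_k,\thb)\le\Vert h\Vert\bigl(\Vert U_k\Vert+C\log^2k\bigr).
\]
Hence $\sqrt k\Vert h\Vert\le C(1+k^{-1/2}\Vert U_k\Vert)$ on $G_k^*$. The right side has bounded moments of all orders, because $U_k$ has conditionally normal increments with bounded covariances. The complement of $G_k^*$ contributes at most $k^{q/2-\gab+o(1)}$ to $\EE_{\thb}(\sqrt k\Vert h\Vert)^q$.

For $q>2\gab$ this is the required upper bound. It also shows that the moments of all orders below $2\gab$ are bounded. Their convergence, and that of the mean squared error matrix for $\gab>1$, follows from uniform integrability and Theorem \ref{th-upper}.\eop

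\noindent{\bf Proof of Theorem \ref{th-any}}\\
Put $\delta_{k+1}=m(\theta_k,\tau)-m(\theta_k,\thb)$. By (\ref{eq-A}) and the hypothesis, $\sqrt k\,\delta_{k+1}$ converges in distribution under $\PP_\tau$ to ${\rm N}(0,AA^\trp)$. By (\ref{eq-lip}), $k\Vert\delta_{k+1}\Vert^2\le Ck\Vert\theta_k-\tau\Vert^2$, and the right side is uniformly integrable. So $k\,\EE_\tau\Vert\delta_{k+1}\Vert^2\to\Vert A\Vert^2$. The relative entropy of $\PP_\tau$ with respect to $\PP_{\thb}$ on ${\cal F}_k$ is therefore
\[
\kappa_k=O(1)+\tfrac12\sum_{i\le k}\EE_\tau\Vert\delta_i\Vert^2=\bigl(\tfrac12\Vert A\Vert^2+o(1)\bigr)\log k .
\]
For the event $E=\{\Vert\theta_k-\tau\Vert\le\varepsilon\}$ the data processing inequality gives
\[
\kappa_k\ge\PP_\tau(E)\log\bigl(1/\PP_{\thb}(E)\bigr)-\log2 .
\]
Since $\PP_\tau(E)\to1$, the assertion follows.\eop

\end{document}
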